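# Collaboration-Aware Graph Convolution Gains Exactly One Weisfeiler-Lehman Dimension per Hop

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaboration-Aware Graph Convolution (CAGC) weights the edges of a user-item graph by a precomputed score, the Common Interacted Ratio (CIR). Wang et al. showed that, with a multilayer perceptron as aggregator, it separates some neighborhoods that the 1-dimensional Weisfeiler-Lehman test (1-WL) cannot. We determine how far it goes. For every $h\ge1$, CAGC with an $h$-hop Jaccard CIR separates non-bipartite-subgraph-isomorphic neighborhoods that $h$-WL cannot, and two linear layers suffice. No normalizer, aggregator or depth exceeds $(h+1)$-WL. The WL dimension is therefore exactly $h+1$, and the earlier separation is the case $h=1$. If the Jaccard weight is replaced by a polynomial of degree $t$, the dimension is exactly $\min\{h+1,t+2\}$. Finally, we exhibit a pair of neighborhoods that every CAGC confuses, and show that transposing the weights lets one linear layer separate all non-bipartite-subgraph-isomorphic pairs of degree at most $h$.

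**Keywords:** recommender systems, graph neural networks, Weisfeiler-Lehman dimension

## 1 Introduction

Graph-based recommenders such as LightGCN [2] represent users and items by propagating embeddings over a bipartite interaction graph. The structure that ordinary propagation can detect is limited by 1-WL [3, 4]. Wang, Zhao, Zhang and Derr [1] proposed CAGC, which rescales each message by how strongly its sender overlaps with the other neighbors of its receiver. Their main theorem [1, Theorem 2] says that CAGC with a multilayer perceptron (MLP) keeps the power of 1-WL and separates a pair of neighborhoods that 1-WL does not.

That theorem gives no upper bound. It does not cover the two linear models, CAGCN and CAGCN\*, that are trained in [1]. It also leaves open the role of the two main design choices in CIR, the number of hops $h$ and the normalizer $f$. Other walk-based and cycle-based models are known to escape $k$-WL once their walks are long enough, with stated sufficient lengths such as $O(k^2)$ [7, 8]; see also [9]. These results do not locate the models exactly in the hierarchy.

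We locate CAGC exactly, for every $h$. Our contributions are the following.

- **Exact WL Dimension:** With the Jaccard normalizer, $h$ hops go beyond $h$-WL, even in the linear models with constant inputs (Theorem 2). No $h$-hop CAGC goes beyond $(h+1)$-WL (Theorem 1). Walks of length $2k$ are thus necessary and sufficient for CAGC to escape $k$-WL.
- **Classification of Normalizers:** Suppose a walk is weighted by a function $w$ of the size of a union of neighborhoods. The dimension is $\min\{h+1,t+2\}$ if $w$ is a polynomial of degree $t$, and $h+1$ if $w$ is not eventually polynomial (Theorems 2 and 3).
- **From One Pair to All Pairs:** No CAGC separates all non-bipartite-subgraph-isomorphic neighborhoods (Proposition 1). With transposed weights and a suitable normalizer, one layer separates all of them up to degree $h$. This number of hops is optimal up to a constant factor (Theorem 5).

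We begin with the limits that hold for every CAGC.

## 2 Analysis on the Common Interacted Ratio

A graph is finite, simple and bipartite, has no isolated nodes, and has sides called users and items. Its adjacency matrix is $A$. A node $v$ has neighborhood $N_v$, degree $d_v$ and input embedding $\mathbf e_v^0$. Inputs are *constant* if they all equal one vector $\mathbf e\ne0$.

Following [1], nodes $u,u'$ are *subtree-isomorphic* if some bijection between their closed neighborhoods sends $u$ to $u'$ and preserves embeddings. They are *bipartite-subgraph-isomorphic* if the subgraphs induced on the nodes within distance two have an isomorphism that sends $u$ to $u'$ and preserves embeddings. We apply both notions to the input embeddings.

Let $\mathscr P^{2l}_{ji}$ be the set of walks $P=(p_0,\dots,p_{2l})$ from $j$ to $i$. Fix $\alpha>0$ and a number of hops $h\ge1$, called $\widehat L$ in [1]. For $j\in N_u$, the CIR $\Phi_{uj}$ and its row normalization are given by

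$$
s(j,i)=\sum_{l=1}^{h}\alpha^{2l}\sum_{P\in\mathscr P^{2l}_{ji}}\frac1{f(P)},\qquad
\Phi_{uj}=\frac1{d_u}\sum_{i\in N_u}s(j,i),\qquad
\widetilde\Phi_{uj}=\frac{\Phi_{uj}}{\sum_{i\in N_u}\Phi_{ui}}. \tag{1}
$$

We read the paths of [1] as walks, as its expansion of powers of $A$ requires. Appendix A.2 treats simple paths.

The normalizer depends on the neighborhoods along $P$, but not on the names of nodes. To make this precise, define the *Venn type* of sets $(X_1,\dots,X_m)$ as the list of sizes of the cells $\bigcap_{a\in J}X_a\setminus\bigcup_{a\notin J}X_a$, for $\emptyset\ne J\subseteq[m]$. By inclusion-exclusion, it carries the same information as the list of intersection sizes.

**Definition 1 (Normalizers).** A *normalizer* $f$ is a positive function of the Venn type of $(N_{p_0},\dots,N_{p_{2l}})$. It is a *union normalizer* with weight $w:\mathbb Z_{>0}\to\mathbb R_{>0}$ if

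$$
1/f(P)=w\big(|N_{p_0}\cup N_{p_2}\cup\dots\cup N_{p_{2l}}|\big).
$$

The weights $1/x$, $1/\sqrt x$ and $1$ are called Jaccard (JC), Salton cosine (SC) and common neighbors (CN).

For $h=1$ these are exactly the three metrics of the same names in [1, Appendix A.1]. That paper allows a general $f$ but writes out concrete formulas only for $h=1$. Taking the union along the whole walk is our choice of extension.

A *CAGC network* has layers

$$
\mathbf e_u^{L+1}=U_L\Big(\mathbf e_u^L,\ \{\!\{(\Phi_{uj},d_j,\mathbf e_j^L):j\in N_u\}\!\}\Big) \tag{2}
$$

with arbitrary functions $U_L$. This includes the MLP version of [1]. With injective $U_L$ it keeps every distinction made by 1-WL [3], for all $h$ and $f$.

Our separations use only the two linear models of [1]. With $\gamma_u=\sum_{j\in N_u}(d_ud_j)^{-1/2}$ and a constant $\gamma>0$, these are

$$
\text{CAGCN: }\ \mathbf e_u^{L+1}=\gamma_u\sum_{j\in N_u}\widetilde\Phi_{uj}\mathbf e_j^L,\qquad
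\text{CAGCN*: }\ \mathbf e_u^{L+1}=\sum_{j\in N_u}\big(\gamma\widetilde\Phi_{uj}+(d_ud_j)^{-1/2}\big)\mathbf e_j^L. \tag{3}
$$

By $k$-WL we mean the folklore test. For $k=1$ it is color refinement, and for $k\ge2$ it is often called $(k+1)$-WL in machine learning. For nodes $u$ of $G$ and $u'$ of $G'$, write $u\equiv_k u'$ if $k$-WL does not distinguish $(G,u)$ from $(G',u')$.

By [10, 11], this means that Duplicator wins the following game with $k+1$ pairs of pebbles, one of which starts on $(u,u')$. In each round Spoiler lifts a pair, Duplicator names a bijection between the node sets, and Spoiler places the pair on a node and its image. Duplicator must forever keep the pebbled nodes matched in equality, adjacency, side and input.

**Definition 2 (WL dimension).** For given $h,\alpha,f$, the *WL dimension* of CAGC is the least $k\ge1$ such that every network (2) gives equal embeddings to any two nodes with $u\equiv_k u'$.

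We ask two questions.

- **$Q_1$:** Which level of the WL hierarchy bounds CAGC?
- **$Q_2$:** Can enough hops make CAGC subsume a higher level?

### 2.1 Which level of the hierarchy bounds CAGC?

We count variables, as in Geerts and Reutter [12]. An *expression* is built from adjacency, equality, sides and inputs, by applying arbitrary functions and by summing a variable over all nodes. Its *width* is the largest number of free variables in a subexpression.

**Lemma 1.** *If $u\equiv_k u'$, then every expression of width at most $k+1$ with one free variable has the same value at $u$ and $u'$.*

*Proof.* We show by induction that an expression has equal values in the two graphs whenever its free variables sit on pebbles of a position won by Duplicator. Atoms and function applications are immediate. A sum over $y$ has at most $k$ free variables, so Spoiler can lift a pair that none of them uses. Duplicator's bijection then matches the terms of the two sums. ∎

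**Theorem 1.** *For every normalizer, $h$-hop CAGC has WL dimension at most $h+1$. For a union normalizer whose weight is a polynomial of degree $t$, the dimension is also at most $t+2$. Both bounds remain true if the layers receive $\Phi_{ju}$ along with $\Phi_{uj}$.*

*Proof.* Fix the two graphs, so that only finitely many Venn types and embeddings occur. Passing from $s$ to $\Phi$ needs three variables. The multiset in (2) is described by finitely many sums of indicators, each with two variables. It therefore suffices to bound the width of $s$.

The neighborhoods at even and at odd positions of a walk lie on opposite sides of the graph. Hence $1/f(P)$ is a finite linear combination of products

$$
E(p_0,p_2,\dots,p_{2l})\,F_0(p_1,p_3,\dots,p_{2l-1}),
$$

where $E$ and $F_0$ are indicators of Venn types. An intersection size has the form $\sum_y\prod_{a\in J}A_{yp_a}$, so both indicators have width at most $l+2$. For $a=1,\dots,l$ put

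$$
F_a=\sum_{p_{2a-1}}A_{p_{2a-2}p_{2a-1}}A_{p_{2a-1}p_{2a}}F_{a-1}.
$$

The summand has $a+1$ free even variables and $l-a+1$ free odd variables, which is $l+2$ in total. Now sum $EF_l$ over $p_2,\dots,p_{2l-2}$. This expresses the $l$-th term of $s$ with width $l+2\le h+2$, and Lemma 1 gives the first bound.

For the second bound, the union has size $n-C$, where $n=\sum_y1$ and $C=\sum_y\prod_{a=0}^l(1-A_{yp_{2a}})$. So $w(n-C)$ is a combination, with coefficients depending on $n$, of the powers

$$
C^m=\sum_{y_1,\dots,y_m}\ \prod_{a=0}^l\prod_{b=1}^m(1-A_{y_bp_{2a}}),\qquad m\le t.
$$

Keep $y_1,\dots,y_m$ and $p_0$ free, and sum out $p_1,p_2,\dots,p_{2l-1}$ in this order. Each step involves only two further variables. Sum out the $y_b$ last. The width is at most $t+3$. ∎

If $f$ depends only on $l$ and the two end neighborhoods, then $s(j,i)=\sum_l\alpha^{2l}(A^{2l})_{ji}/f$ has width three. The dimension is then at most two for all $h$, so any further gain must come from the interior of the walk.

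This gives **$A_1$:** *$h$-hop CAGC never exceeds $(h+1)$-WL.*

### 2.2 Can enough hops subsume a higher level?

**Proposition 1.** *There is a graph with constant inputs and two users of degree three that are not bipartite-subgraph-isomorphic and are separated by 2-WL, yet have equal embeddings in every CAGC network, for all $h,\alpha,f$.*

*Proof.* The items are the seven points of the Fano plane. Create one user adjacent to each of the 35 triples of points, and a second user for each of the seven lines.

The collineation group acts on this graph and is 2-transitive on items. So all items have the same degree and the same embedding in each layer. Moreover, for items $j,i$, the value $s(j,i)$ depends only on whether $j=i$. Thus $\Phi_{uj}$ takes a single value over all users $u$ and all $j\in N_u$. By (2) and induction, all users have equal embeddings.

A user on a line shares all three items with another user, and a user on any other triple does not. This property is preserved by bipartite-subgraph-isomorphisms and is expressible with width three. ∎

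This gives **$A_2$:** *no number of hops makes CAGC subsume 2-WL.* The strongest comparison with the hierarchy that remains possible is to subsume 1-WL and escape $h$-WL. We now prove that it holds.

## 3 Collaboration-Aware Graph Convolution beyond $h$-WL

### 3.1 Parity Interaction Graphs

We add auxiliary nodes to the Cai-Fürer-Immerman construction [10], in the form used by Roberson [13].

Put $q=h+1$. A *base* is a connected bipartite graph $B$ of minimum degree at least two, with item vertices $[q]$ and a set $R$ of $r$ user vertices. We require that all item vertices have the same multiset of neighbor degrees. In particular, they have a common degree $\delta$. Let $E(v)$ be the set of edges of $B$ at $v$, and let $\deg v=|E(v)|$.

**Definition 3 (Parity interaction graph).** For $\pi\in\mathbb F_2^{V(B)}$ and integers $\kappa,\lambda\ge0$, the graph $G_\pi$ has constant inputs and is built as follows.

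1. Each vertex $v$ of $B$ gives a *class* $C_v=\{(v,y):y\in\mathbb F_2^{E(v)},\ \sum_ey_e=\pi_v\}$ on the side of $v$. The nodes of $C_1,\dots,C_q$ are the *core items*.
2. Nodes $(a,x)$ and $(v,y)$ are adjacent if $e=av$ is an edge of $B$ and $x_e=y_e$.
3. Add $\kappa$ users, the *hubs*, adjacent to all core items. For each $a\in[q]$, add $\lambda$ users adjacent to all of $C_a$.
4. Give every user $u$ a new *pendant item* $z_u$, adjacent only to $u$.

The number of users is $M=M_0+\kappa+q\lambda$, where $M_0=\sum_{v\in R}2^{\deg v-1}\ge2r$. A user in $C_v$ has degree $2^{\delta-2}\deg v+1$, and a hub has degree $q2^{\delta-1}+1$. If $av\in E(B)$, then an item of $C_a$ has $2^{\deg v-2}$ neighbors in $C_v$. None of these numbers depends on $\pi$.

For $\theta\in\mathbb F_2^{E(B)}$, put $(\partial\theta)_v=\sum_{e\in E(v)}\theta_e$. Since $B$ is connected, $\partial$ maps onto the vectors of even weight, and all its fibers have the same size $K$. The *shift* $(v,y)\mapsto(v,y+\theta|_{E(v)})$ extends to an isomorphism $G_\pi\to G_{\pi+\partial\theta}$ that fixes the users of step 3.

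Let $G=G_0$, and let $G'=G_\pi$ with $\pi$ the indicator of one item vertex. By shifts, $G'\cong G_{\mathbf 1_b}$ for every vertex $b$. We compare these two graphs at *centers*, chosen in one of two ways.

- **Hub centers:** $\kappa\ge1$, and the centers are the hubs.
- **Link centers:** $\kappa=\lambda=0$, and the centers are the two nodes of $C_o$, where $o$ is a user vertex of degree two on a cycle of $B$.

In each graph the centers are equivalent under automorphisms: permute the hubs, or shift by the indicator of the cycle. Below, $u$ is a center of $G$ and $u'$ is a center of $G'$. They have equal degrees and are therefore subtree-isomorphic.

**Lemma 2.** *If $B$ has treewidth greater than $k$, then $u\equiv_k u'$.*

This is the standard treewidth argument [14]. Appendix A.1 proves it for our graphs.

### 3.2 What the CIR Detects

Fix a union normalizer with weight $w$. For $\xi\in\{0,1\}^R$ and distinct $a,b\in[q]$, put

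$$
m_{ab}(\xi)=\kappa+\sum_{\substack{v\sim a,b\\ \deg v\ge3}}2^{\deg v-3}+\sum_{\substack{v\sim a,b\\ \deg v=2}}\xi_v .
$$

For hub centers, define

$$
W(\xi)=\sum_\sigma\prod_{a=1}^h m_{\sigma(a)\sigma(a+1)}(\xi),
$$

where $\sigma$ runs over the permutations of $[q]$. For link centers, restrict this sum to those $\sigma$ for which $\sigma(1)$ and $\sigma(q)$ are the two neighbors of $o$, and multiply it by $\xi_o/2$. In both cases $W$ is a polynomial with nonnegative coefficients. With $|\xi|=\sum_v\xi_v$, let

$$
\Gamma=\sum_{\xi\in\{0,1\}^R}(-1)^{r-|\xi|}\,W(\xi)\,w(M-|\xi|). \tag{4}
$$

The alternating sum in (4) sends a monomial to $1$ if it contains every variable, and to $0$ otherwise.

**Lemma 3.** *Let $Z(u)=\sum_{j,i\in N_u}s(j,i)$ and $T(u)=\sum_{i\in N_u}s(z_u,i)$. Then*

$$
T(u)=T(u')>0,\qquad Z(u)-Z(u')=\pm\,\alpha^{2h}K\,\Gamma .
$$

*Proof.* By symmetry we may replace $Z$ and $T$ by their averages over the centers. Both are sums over walks from an item to an item, and each such walk has at most $q$ item positions.

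*Walks that miss a class.* Fix $Q\subsetneq[q]$, and consider the walks that meet exactly the item classes indexed by $Q$. Shifts preserve their averaged contribution. We may therefore replace $G'$ by $G_{\mathbf 1_a}$ for some $a\in[q]\setminus Q$. This graph has the same users as $G$, and every item outside $C_a$ has the same neighborhood in both graphs. So the walks, their weights and the conditions on their endpoints coincide, and the contributions are equal.

A walk from $z_u$ visits at most $h$ core items and hence misses a class. Thus $T(u)=T(u')$. This value is positive because of the walk $(z_u,u,z_u)$.

*Walks that meet every class.* Such a walk has length $2h$, and its items form a *transversal* $S$, with one item from each $C_a$. Concatenating their labels identifies the transversals of $G_\pi$ with the vectors $x\in\mathbb F_2^{E(B)}$ that satisfy $(\partial x)_a=\pi_a$ for all $a\in[q]$.

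A user $(v,y)$ has no neighbor in $S$ exactly when $y_e=x_e+1$ for all $e\in E(v)$. In both graphs $\pi_v=0$ for $v\in R$. So the number $\xi_v$ of such users in $C_v$ is $1$ if $(\partial x)_v\equiv\deg v\pmod 2$, and $0$ otherwise. Every user of step 3 has a neighbor in $S$. The walk therefore has weight $w(M-|\xi|)$.

As $S$ varies, $(\partial x)|_R$ takes every value with the same parity as $\pi$, each exactly $K$ times. The vector $\xi$ is a fixed translate of $(\partial x)|_R$. Hence $\xi$ covers one parity class of $\{0,1\}^R$ exactly $K$ times in $G$, and the other class exactly $K$ times in $G'$.

It remains to count the walks on $S$. Consider the items of $S$ in $C_a$ and $C_b$. They share all hubs. For a common neighbor $v$ of $a$ and $b$ with $\deg v\ge3$, they share $2^{\deg v-3}$ users of $C_v$. If $\deg v=2$, each item is adjacent to one of the two users of $C_v$, so they share a user exactly when the other user is missed. They thus have $m_{ab}(\xi)$ common neighbors.

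A hub is adjacent to both ends of every walk on $S$. The number of link centers adjacent to both ends is $\xi_o$ if the ends lie in the two classes next to $o$, and zero otherwise. So the average contribution of $S$ to $Z$ is $\alpha^{2h}W(\xi)w(M-|\xi|)$. Subtracting the totals for the two graphs proves the claim. ∎

The next lemma shows that this difference survives row normalization and linear propagation.

**Lemma 4.** *If $\Gamma\ne0$, then $\mathbf e_u^2\ne\mathbf e_{u'}^2$ in both CAGCN and CAGCN\*. If the centers are hubs, then in addition $u$ and $u'$ are not bipartite-subgraph-isomorphic.*

*Proof.* Since $\widetilde\Phi_{uz_u}=T(u)/Z(u)$, Lemma 3 gives $\widetilde\Phi_{uz_u}\ne\widetilde\Phi_{u'z_{u'}}$.

After one layer, a node $j$ has embedding $\gamma_j\mathbf e$ in CAGCN and $(\gamma+\gamma_j)\mathbf e$ in CAGCN\*. By the degree condition on $B$, the number $\gamma_j$ has one value $\rho$ on all core items of both graphs. Also $\gamma_{z_u}=d_u^{-1/2}$.

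We claim that every neighbor $p$ of a core item $j$ satisfies $d_p<d_jd_u$. For hub centers, this follows from $d_p\le d_u$ and $d_j\ge2$. For link centers we have $d_u=2^{\delta-1}+1$, and if $p\in C_v$ then

$$
d_p\le\tfrac12(\deg v)\,d_u\le2^{\deg v-2}d_u<d_jd_u .
$$

Consequently $\rho=\sum_{p\in N_j}(d_jd_p)^{-1/2}>d_u^{-1/2}$.

The neighbors of $u$ other than $z_u$ are core items, and each row of $\widetilde\Phi$ sums to one. So (3) gives

$$
\mathbf e_u^2=\Big(c_1+c_2\,(d_u^{-1/2}-\rho)\,\widetilde\Phi_{uz_u}\Big)\mathbf e .
$$

Here $c_2$ is $\gamma_u$ or $\gamma$, and is positive. Both constants are determined by degrees and $\gamma$, and are the same for $u'$. This proves the first claim.

For a hub $u$, the nodes within distance two are all nodes except the pendant items of the other users. A bipartite-subgraph-isomorphism from $u$ to $u'$ preserves sides, so it extends to an isomorphism $G\to G'$. That would force $Z(u)=Z(u')$, contrary to Lemma 3. ∎

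Let $Dw(x)=w(x-1)-w(x)$. Newton's formula gives, on $\{0,1\}^R$,

$$
w(M-|\xi|)=\sum_{J\subseteq R}D^{|J|}w(M)\prod_{v\in J}\xi_v . \tag{5}
$$

**Lemma 5.** *For JC and SC, $\Gamma>0$ whenever $W$ is not the zero polynomial. In particular, this holds for hub centers over every base.*

*Proof.* For $m\le r$, the mean value theorem for finite differences gives $D^mw(M)=(-1)^mw^{(m)}(\zeta)$ for some $\zeta\in[M-m,M]$. This is positive for $w(x)=1/x$ and for $w(x)=1/\sqrt x$. So all coefficients in (5) are positive. The product of (5) with $W$ has nonnegative coefficients, and one of its monomials contains every variable. Hence $\Gamma>0$. For hub centers, $W\ge q!\,\kappa^h>0$. ∎

### 3.3 The Exact Dimension

Call $w$ *eventually polynomial* if it agrees with a polynomial at all sufficiently large integers.

**Theorem 2 (Main theorem).** *Let $h\ge1$ and $\alpha,\gamma>0$. Use JC, SC, or any other union normalizer whose weight is not eventually polynomial. There are connected graphs with constant inputs, and users $u,u'$ in them, such that:*

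1. *$u$ and $u'$ are subtree-isomorphic but not bipartite-subgraph-isomorphic;*
2. *$u\equiv_h u'$;*
3. *two layers of $h$-hop CAGCN separate $u$ and $u'$, as do two layers of $h$-hop CAGCN\*;*
4. *no CAGC network with fewer hops separates them, whatever its normalizer.*

*In particular, the WL dimension is exactly $h+1$. For JC and SC, the graphs can be taken with $3(h+1)2^h+2$ nodes.*

*Proof.* Take $B=K_{q,q}$ with hub centers. The graphs are connected through a hub. The base has treewidth $q=h+1$, so Lemma 2 gives claim 2, and Theorem 1 then gives claim 4. By Lemma 4, claims 1 and 3 hold once $\Gamma\ne0$.

For JC and SC, take $\kappa=1$ and $\lambda=0$, and apply Lemma 5. There are $q2^{h}$ core items, $q2^{h}+1$ users, and one pendant item per user.

For general $w$, we have $D^qw(M)\ne0$ for arbitrarily large $M$, since otherwise $w$ would be eventually polynomial. Fix such an $M\ge M_0+q^2$. With $M$ fixed, (4) is a polynomial in $\kappa$ of degree $h$, with leading coefficient $q!\,D^qw(M)$. There are $q=h+1$ values $\kappa\in\{1,\dots,q^2\}$ for which $\lambda=(M-M_0-\kappa)/q$ is a nonnegative integer. At least one of them is not a root.

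Claims 2 and 3 show that the dimension exceeds $h$, and Theorem 1 shows that it is at most $h+1$. ∎

The embeddings of $u$ and $u'$ agree at layers zero and one, so the mean-pooled outputs of the two-layer models also differ.

**Example.** For $h=2$ the graphs have 38 nodes and 64 transversals. In $G$, 16 transversals cover 13 users and 48 cover 11. In $G'$, 48 cover 12 users and 16 cover 10. The average coverage is the same in both graphs. The JC totals, however, are $\frac{16}{13}+\frac{48}{11}$ and $\frac{48}{12}+\frac{16}{10}$, which differ by $\frac4{715}$.

**Theorem 3.** *For a union normalizer whose weight is a polynomial of degree $t$, the WL dimension of $h$-hop CAGC is exactly $\min\{h+1,t+2\}$. Two layers of either linear model attain it.*

*Proof.* The upper bound is Theorem 1. For the lower bound, let $B$ consist of a cycle of length $2q$ through all item vertices, together with $t$ further user vertices adjacent to all item vertices. Then $r=q+t$. Use link centers, with $o$ on the cycle.

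The treewidth of $B$ is at least $\min\{q,t+2\}$. For $q=2$ this holds because $B$ contains a cycle. For $q\ge3$, suppress the user vertices of the cycle. The resulting minor has minimum degree at least $\min\{q,t+2\}$, and treewidth is at least minimum degree.

The polynomial $W$ has degree at most $q$ and nonnegative coefficients. A permutation that follows the cycle contributes the product of the $q$ variables on the cycle. The part of $w(M-|\xi|)$ of degree $t$ is $w_t(-\sum_v\xi_v)^t$, where $w_t\ne0$ is the leading coefficient of $w$.

The product $W(\xi)w(M-|\xi|)$ has degree at most $r$. So its only monomial containing every variable is $\prod_v\xi_v$, and the coefficient of that monomial is $(-1)^tw_t$ times a positive number. Thus $\Gamma\ne0$, and Lemmas 2 and 4 finish the proof. ∎

| Weight $w$ | WL dimension with $h$ hops |
|---|---|
| CN | $2$ |
| Polynomial of degree $t$ | $\min\{h+1,t+2\}$ |
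| JC, SC, or any weight that is not eventually polynomial | $h+1$ |

### 3.4 Architecture and Complexity

Theorems 2 and 3 add no parameters to the models (3). A layer remains one sparse matrix product, and only preprocessing depends on $h$. On $n$ nodes of maximum degree $\Delta\ge2$, enumerating the walks computes $\Phi$ for a union normalizer in $O(hn\Delta^{2h+1})$ operations, counting an evaluation of $w$ as one operation.

## 4 Further Probe

### 4.1 Size and Sparsity of the Examples

The graphs in Theorem 2 have exponential size. This is unavoidable for the exact value $h+1$, although linear growth of the dimension persists on small sparse graphs.

We use the following known fact. There is an $\varepsilon>0$ such that, for all large $q$, some Hamiltonian 4-regular graph on $q$ vertices has treewidth greater than $\varepsilon q$. Indeed, with probability tending to one, a random 4-regular graph is Hamiltonian [18] and has edge expansion bounded away from zero [19]. Bounded-degree expanders have linear treewidth [20].

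Let $B_q$ be the base obtained from such a graph by subdividing every edge with a user vertex. Its treewidth also exceeds $\varepsilon q$.

**Theorem 4.**

1. *Let $h\ge2$ and use a union normalizer. In graphs of maximum degree less than $2^{h-1}$, no $h$-hop CAGC network separates nodes with $u\equiv_h u'$. So the JC and SC examples of Theorem 2 have optimal size up to a factor $O(h)$.*
2. *For JC or SC and all large $h$, two layers of either linear model separate a pair with $u\equiv_{\lfloor\varepsilon h\rfloor}u'$, in graphs with $16(h+1)$ nodes and maximum degree nine.*

*Proof.* For claim 1 we use a familiar parity property of inclusion-exclusion; see [17]. Suppose two families of $q$ sets have equal intersection sizes on all proper nonempty subfamilies, while the sizes of their full intersections differ by $m\ne0$. Then the sizes of their cells indexed by $J$ differ by $(-1)^{q-|J|}m$. This difference is positive for half of the $2^h$ cells with $1\in J$. So the first set of the first family has at least $2^{h-1}$ elements.

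Under the degree bound, $|N_{p_0}\cup N_{p_2}\cup\dots\cup N_{p_{2h}}|$ is therefore a function of the proper intersection sizes, and has width $h+1$. The number of walks through $p_0,p_2,\dots,p_{2h}$ is $\prod_{a=1}^h|N_{p_{2a-2}}\cap N_{p_{2a}}|$, which also has width $h+1$ because $h\ge2$. The terms of $s$ with $l<h$ have width at most $h+1$ by the proof of Theorem 1. Lemma 1 now applies.

For claim 2, use $B_q$ with link centers, choosing $o$ on the subdivided Hamiltonian cycle. A permutation that follows this cycle shows that $W\ne0$. Apply Lemmas 5, 4 and 2. The graphs have $8q$ core items of degree four, $4q$ users of degree nine, and $4q$ pendant items. ∎

### 4.2 Separating All Bipartite Subgraphs

The weight $\Phi_{uj}$ counts walks that start at the sender $j$, and Proposition 1 exploits this. The transposed weight $\Phi_{ju}$ counts walks that start at the receiver. With constant inputs, one linear layer with the unnormalized matrix $\Phi^\top$ returns $\psi(u)\mathbf e$, where

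$$
\psi(u)=\sum_{j\in N_u}\Phi_{ju}=\sum_{j\in N_u}\frac1{d_j}\sum_{v\in N_j}s(u,v).
$$

**Theorem 5.** *Assume constant inputs and fix $\alpha>0$. There is a normalizer $f^\star$ such that, for every $h$, if $d_u\le h$ and $\psi(u)=\psi(u')$, then $u$ and $u'$ are bipartite-subgraph-isomorphic.*

*Conversely, separating all non-bipartite-subgraph-isomorphic pairs of degree at most $d$ requires $\Omega(d)$ hops, for every normalizer and even with both $\Phi$ and $\Phi^\top$.*

*Proof.* There are countably many Venn types. Choose the positive values of $1/f^\star$ on them to be linearly independent over the countable field $\mathbb Q(\alpha)$. The number $\psi(u)$ is a finite combination of these values with coefficients in that field, so it determines every coefficient.

Consider the types in which all even-position neighborhoods are equal. Let $\mu\ge1$ be the number of nodes whose neighborhood is $N_u$. A walk of length $2l$ from $u$ with such a type is a free choice of $l$ of these $\mu$ nodes and $l$ nodes of $N_u$, in order and with repetition. It ends in $N_j$ for every $j\in N_u$, and its even type records $d_u$.

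Let $n_l(\tau)$ count the tuples $(j_1,\dots,j_l)$ of neighbors of $u$ for which $(N_{j_1},\dots,N_{j_l})$ has Venn type $\tau$. The coefficient belonging to the odd type $\tau$ is

$$
\alpha^{2l}\mu^l\Big(\sum_{j\in N_u}d_j^{-1}\Big)\,n_l(\tau).
$$

The prefactor does not depend on $\tau$, and $\sum_\tau n_l(\tau)=d_u^l$. Hence $\psi(u)$ determines $d_u$ and every $n_l(\tau)$ with $l\le h$.

A tuple is specified uniquely by its pattern of repeated entries and the tuple of its distinct entries, in order of first appearance. Its Venn type is determined by that pattern and the type of the latter tuple. By induction on $l$, we can therefore subtract the tuples with repetitions. So $\psi(u)$ determines the number of repetition-free tuples of each type, for each $l\le h$.

Now let $\psi(u)=\psi(u')$, and take $l=d_u=d_{u'}$. There are orderings $(j_a)$ of $N_u$ and $(j'_a)$ of $N_{u'}$ whose neighborhoods have the same Venn type. Map $j_a$ to $j'_a$, and map each cell bijectively to the corresponding cell. The nodes $u$ and $u'$ lie in the cells of the full intersections, so we may send $u$ to $u'$. The cells partition the nodes at distance zero or two, so this map is a bipartite-subgraph-isomorphism.

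For the converse, use $B_q$ with one hub and $q=\lfloor(d-1)/8\rfloor$. The two hubs have degree $8q+1\le d$. By Lemmas 5 and 4, applied to JC with $q-1$ hops, they are not bipartite-subgraph-isomorphic. By Lemma 2, they satisfy $u\equiv_{\lfloor\varepsilon q\rfloor}u'$. By Theorem 1, no network with fewer than $\lfloor\varepsilon q\rfloor$ hops separates them. ∎

For large $h$, the transposed layer is thus strictly more expressive than $\Omega(h)$-WL at separating non-bipartite-subgraph-isomorphic nodes of degree at most $h$. It separates every such pair, while that test misses the pair just constructed.

## 5 Related Work

**Expressiveness in Recommendation.** CAGC, CIR and bipartite-subgraph-isomorphism are due to Wang et al. [1], who build on the structural coefficients of Wijesinghe and Wang [5]. Theorem 2 contains their separation as the case $h=1$, removes the need for an MLP, and is tight for every $h$. Cai et al. [6] analyze recommenders through distinct initial embeddings and topological closeness, a setting different from the constant inputs used here.

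**Walks, Cycles and Higher-Order Tests.** CRaWl [7] and loopy WL [8] escape $k$-WL using windows or paths of length $O(k^2)$, which they process inside the network. Closest to our setting, Le and Weber [9] escape each fixed level with precomputed counts of simple cycles through each edge.

Our separation is stronger than such counts allow at the same reach. Counts of cycles of length at most $m$ are combinations of homomorphism counts from graphs with at most $m$ edges, and these graphs have treewidth at most $0.174m+o(m)$; see [21]. An $h$-hop CIR uses closed walks of length at most $2h+2$. Cycle counts of that length have dimension at most $0.35h+o(h)$, whereas the Jaccard CIR attains $h+1$.

**WL Dimension of Counting Problems.** Neuen [22] shows that the WL dimension of a homomorphism count is the treewidth of its pattern. The closest work in technique is by Göbel, Goldberg and Roth [16]. They use Roberson's graphs [13] to show, among other results, that counting $k$-tuples with a common neighbor and counting dominating sets of size $k$ both have dimension $k$. Our use of complete bipartite bases parallels theirs. The new ingredients here are the formula of Lemma 3 for arbitrary weights along walks, its transfer through normalized linear layers, and the matching upper bounds.

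## 6 Conclusion

Each hop of the Jaccard CIR adds exactly one WL dimension to CAGC, and no normalizer does better. The linear models already attain this bound, while polynomial weights of degree $t$ stop at dimension $t+2$. No CAGC separates all non-bipartite-subgraph-isomorphic neighborhoods, but transposed weights do so up to degree $h$.

These results assume exact arithmetic. The gaps in Lemma 3 can be very small after normalization, the normalizer $f^\star$ is not designed for floating-point use, and we make no claim about recommendation accuracy. We leave open the dimension at fixed precision, and the dimension for weights that differ from a polynomial at finitely many arguments.

## A Appendix

### A.1 Proof of Lemma 2

By Seymour and Thomas [15], a graph $B$ of treewidth greater than $k$ has a *haven* $\beta$. It assigns to every set $X$ of at most $k+1$ vertices a component $\beta(X)$ of $B-X$, such that $\beta(Y)\subseteq\beta(X)$ whenever $X\subseteq Y$.

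Say that the nodes of $C_v$ and their pendant items *lie over* $v$. Write $G'=G_\pi$, and let $X$ be the set of vertices with a pebbled node of $G$ over them. Duplicator maintains a vertex $b\in\beta(X)$ and a vector $\theta$ with $\partial\theta=\pi+\mathbf 1_b$, such that the shift by $\theta$ sends each pebbled node to its partner.

This shift is an isomorphism $G_{\mathbf 1_b}\to G'$. The graphs $G$ and $G_{\mathbf 1_b}$ coincide after deleting the nodes over $b$, and none of those nodes is pebbled. So the invariant keeps the pebbled nodes matched.

Initially, choose any $b\in\beta(X)$. A suitable $\theta$ exists because $\pi+\mathbf 1_b$ has even weight. Its shift sends $u$ to a center of $G'$, which by symmetry we may take to be $u'$.

After Spoiler lifts a pair, the new set $X$ has at most $k$ vertices, and still $b\in\beta(X)$. For each vertex $v$, choose $b_v\in\beta(X\cup\{v\})\subseteq\beta(X)$ and a path from $b$ to $b_v$ inside $\beta(X)$. Let $\theta_v$ be $\theta$ plus the indicator of this path. Then $\partial\theta_v=\pi+\mathbf 1_{b_v}$, and $\theta_v$ agrees with $\theta$ on all edges that meet $X$.

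Duplicator maps the nodes over each $v$ by the shift $\theta_v$, and fixes all remaining nodes. Since $b_v\ne v$, this is a bijection from the nodes of $G$ to those of $G'$. If Spoiler picks a node over $v$, the invariant holds with $(b_v,\theta_v)$. Otherwise it holds with $(b,\theta)$. ∎

### A.2 Simple Paths

Suppose that the terms of (1) with $l\ge2$ count only simple paths, while the term $l=1$ stays as in the formulas of [1]. The bound $h+1$ of Theorem 1 and claims 1–4 of Theorem 2 remain true.

For the upper bound, nodes at even and at odd positions are automatically distinct. The remaining distinctness conditions can be included in $E$ and $F_0$ without increasing the width.

For the lower bound, use $K_{q,q}$ with hub centers. In Lemma 3, only the number of walks on a transversal changes. Classify the simple paths through an ordered transversal by the set $J$ of user positions occupied by hubs. Each $J$ contributes $\kappa(\kappa-1)\cdots(\kappa-|J|+1)$ times a number independent of $\kappa$ and $\lambda$. The total is a monic polynomial of degree $h$ in $\kappa$.

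For fixed $M$, the difference $Z(u)-Z(u')$ is therefore a polynomial in $\kappa$ of degree at most $h$, whose coefficient of $\kappa^h$ is $\pm\alpha^{2h}K\,q!\,D^qw(M)$. Choosing $M$ and $\kappa$ as in the proof of Theorem 2 makes it nonzero. The proof of Lemma 4 needs only $T(u)=T(u')>0$ and $Z(u)\ne Z(u')$, so it applies unchanged.
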